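# A Short Convergence Proof for Riemannian Activation Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPREAD method of Khanh, Zhu, Yue and Nguyen computes steering vectors for a language model by cyclic block-coordinate descent on a log-determinant objective over a product of spheres. Its convergence theorem was proved through Riemannian Hessians, parallel transport and a general theory of tangent subspace descent. We give a self-contained proof of about one page that needs none of these. The determinant is a convex quadratic in each column, so the progress of an update can be read from a tangent plane. The columns interact through a single matrix, so one matrix identity compares an entire sweep with the full gradient. With the original algorithm and learning rates, the proof also improves the rate constant by a factor of at least $N^2-N+1$, where $N$ is the number of blocks.

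## 1 Introduction

Sampling several answers from a language model helps only if the answers differ. Khanh et al. (2025) encourage such differences by perturbing the hidden activations of $N$ parallel generations so that they span a large volume. They find the perturbations by moving one vector at a time along a great circle. Their main result, Theorem 6 of that paper, shows that explicit learning rates make the Riemannian gradient tend to zero, and that its smallest norm over $k$ sweeps is $O(1/\sqrt k)$ with an explicit constant.

Their proof treats the objective $\ell$ as a generic smooth function. It bounds the Euclidean Hessian and derives the Riemannian Hessian. It then uses results of Boumal (2023) to obtain two smoothness estimates, joint and blockwise, both expressed through parallel transport. Finally, it invokes the convergence theorem of Gutman and Ho-Nguyen (2023).

We work with the determinant $e^{-\ell}$ instead. It is being maximized and is convex in each column, so its curvature can only help an update and never has to be estimated.

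**Contributions.** The proof consists of two estimates.

- We bound the progress of one update by the tangent inequality for a convex quadratic. This replaces the Hessian computations, block smoothness and the descent lemma.
- We show, by one identity for the difference of two inverses, that the directions used in a sweep equal the negative gradient up to relative error $1/4$. This replaces joint smoothness and the general convergence theorem, and it removes the factor $N(N-1)$ from the constant.

Only elementary calculus and linear algebra are used. Section 2 discusses earlier work, Section 3 introduces the problem and its convexity property, and Section 4 states the algorithm and the theorem. Appendix A contains the complete proofs.

**Notations.** We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean and Riemannian gradients in the $i$-th column are $\nabla_i\ell$ and $\operatorname{grad}_i\ell$. The subscripts $\min$ and $\max$ denote extrema over $i=1,\dots,N$.

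## 2 Literature Review

**Cyclic block methods.** Our outline is the standard one of Beck and Tetruashvili (2013): bound the decrease in each block, compare the directions with the full gradient, and telescope. Gutman and Ho-Nguyen (2023) carry it to manifolds. The closest alternative to our proof is the analysis of Peng and Vidal (2023, Section 7.1), which already avoids parallel transport on compact submanifolds. It derives descent from Lipschitz continuity of Euclidean block gradients, in the manner of Boumal, Absil and Cartis (2019, Lemma 4). Reaching the present theorem that way still requires computing Lipschitz and retraction constants and matching them to the prescribed learning rates. Our descent step uses no Lipschitz constant. Sun and Hong (2015) and Cai et al. (2023) have previously used the structure of the coupling between blocks to improve the dependence on their number.

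**Determinant maximization.** The rank-one determinant formula used below is the classical basis of exchange algorithms for D-optimal design (Fedorov 1972; Meyer and Nachtsheim 1995). Obtaining ascent from the tangent plane of a convex function is the principle of the generalized power method (Journée et al. 2010). What we add is the observation that these tools give a direct proof for SPREAD. A sequel to SPREAD (Zhu et al. 2026) analyzes a different algorithm, gradient descent with line search on the Stiefel manifold.

## 3 Volume Maximization, One Column at a Time

Fix $H\in\mathbb R^{p\times N}$ and $\alpha_1,\dots,\alpha_N>0$. Put $r_i\triangleq\sqrt{\alpha_i}$, let $\mathcal M_i$ be the sphere of radius $r_i$ about the origin of $\mathbb R^p$, and let $\mathcal M\triangleq\mathcal M_1\times\dots\times\mathcal M_N$. The steering vectors $V=[v_1,\dots,v_N]$ are sought from

$$
\ell^\star\triangleq\min_{V\in\mathcal M}\ell(V),\qquad \ell(V)\triangleq-\log\det\big[I+(H+V)^\top(H+V)\big].
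$$

The minimum is finite because $\mathcal M$ is compact. Throughout, we write

$$
X=[x_1,\dots,x_N]\triangleq H+V,\qquad B\triangleq(I+XX^\top)^{-1},\qquad R\triangleq\|H\|_F+\Big(\sum_i\alpha_i\Big)^{1/2}.
$$

Thus $r_i\le R$, and $\|X\|_F\le R$ on $\mathcal M$. Although $\ell$ is not convex, it obeys a first-order inequality with no remainder term.

**Proposition 1 (Tangent inequality).** *If $V'$ differs from $V$ only in column $i$, then*

$$
e^{\ell(V)-\ell(V')}\ \ge\ 1-\nabla_i\ell(V)^\top(v_i'-v_i).
$$

## 4 Block-Coordinate Descent on the Spheres

### 4.1 Preliminaries about the Manifold $\mathcal M$

Let $P_i\triangleq I-v_iv_i^\top/\alpha_i$ be the orthogonal projector onto $v_i^\perp$. The Riemannian gradient $\operatorname{grad}\ell(V)$ is the matrix with columns $\operatorname{grad}_i\ell(V)=P_i\nabla_i\ell(V)$.

**Lemma 2 (Gradient).** *For $V\in\mathcal M$ we have $\nabla_i\ell(V)=-2Bx_i$, with $\|B\|_2\le1$ and $\|BX\|_2\le\frac12$. In particular, $\|\nabla_i\ell(V)\|_2\le\min\{1,2R\}$.*

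For $v\in\mathcal M_i$ and $d\perp v$, the exponential map traces the great circle

$$
\operatorname{Exp}_v(td)=\cos\Big(\frac{t\|d\|_2}{r_i}\Big)\,v+r_i\sin\Big(\frac{t\|d\|_2}{r_i}\Big)\frac{d}{\|d\|_2},
$$

understood as $v$ when $d=0$. This curve has initial velocity $d$, constant speed $\|d\|_2$, and acceleration of norm $\|d\|_2^2/r_i$. Hence, for $t\ge0$,

$$
\|\operatorname{Exp}_v(td)-v\|_2\le t\|d\|_2,\qquad
\|\operatorname{Exp}_v(td)-v-td\|_2\le\frac{t^2\|d\|_2^2}{2r_i}. \tag{1}
$$

No other geometry is needed.

### 4.2 The Algorithm

**Algorithm 1** (Khanh et al. 2025). Start from $V^{(0)}\in\mathcal M$ with learning rates $\eta_i>0$. A *sweep* turns $V^{(k)}$ into $V^{(k+1)}$ by performing, for $i=1,\dots,N$ in order and always at the current point $V$,

$$
g_i\leftarrow\nabla_i\ell(V),\qquad d_i\leftarrow-P_ig_i,\qquad v_i\leftarrow\operatorname{Exp}_{v_i}(\eta_id_i).
$$

We allow any $V^{(0)}\in\mathcal M$, which covers the randomized initialization of SPREAD.

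### 4.3 Convergence Analysis

The constants of Khanh et al. (2025) are

$$
L_i\triangleq2+4R^2+\frac{2R}{r_i},\qquad L\triangleq L_{\max},\qquad
C\triangleq\frac{L_{\min}^2}{4L_{\max}\big(L_{\min}^2+L^2N(N-1)\big)}.
$$

**Theorem 3 (Convergence of Algorithm 1).** *With $\eta_i=1/L_i$ for all $i$, the iterates satisfy*

$$
\sum_{s=0}^\infty\|\operatorname{grad}\ell(V^{(s)})\|_F^2\ \le\ 4L\,\big(\ell(V^{(0)})-\ell^\star\big). \tag{2}
$$

*Consequently:*

- *$\|\operatorname{grad}\ell(V^{(k)})\|_F\to0$, and for every $k\ge1$,*

$$
\min_{1\le s\le k}\|\operatorname{grad}\ell(V^{(s)})\|_F\le\sqrt{\frac{4L(\ell(V^{(0)})-\ell^\star)}{k}}\le\sqrt{\frac{\ell(V^{(0)})-\ell^\star}{Ck}}.
$$

- *The Riemannian gradient vanishes at every limit point of the iterates.*

The two items contain the original theorem in full; admitting $s=0$ can only lower the minimum. Our constant $1/(4L)$ is $1+N(N-1)L^2/L_{\min}^2$ times as large as $C$.

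The theorem follows from one estimate for an update and one for a sweep.

**Proposition 4 (Progress of an update).** *If $\eta_i\|g_i\|_2\le r_i$, then updating column $i$ lowers $\ell$ by at least $\log\big(1+\frac12\eta_i\|d_i\|_2^2\big)$.*

**Proposition 5 (Accuracy of a sweep).** *Let $D=[d_1,\dots,d_N]$ collect the directions of a sweep that starts at $V\in\mathcal M$. For any positive learning rates,*

$$
\|\operatorname{grad}\ell(V)+D\|_F\le2R\,\eta_{\max}\|D\|_F .
$$

## 5 Conclusions

The convergence of the SPREAD solver follows from two properties of its objective: the determinant is convex in each column, and all block gradients are obtained from the same matrix $B$. Using them directly gives a shorter proof and a better constant. The argument is specific to this objective and does not replace the general theories of Section 2.

## Appendix A: Proofs of Main Results

**Proof of Proposition 1.** The matrix $A\triangleq I+\sum_{j\ne i}x_jx_j^\top$ is positive definite and does not depend on $v_i$. Applying the identity $\det(I+YZ)=\det(I+ZY)$ twice gives

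$$
e^{-\ell(V)}=\det(A+x_ix_i^\top)=\det(A)\,\big(1+x_i^\top A^{-1}x_i\big). \tag{3}
$$

So $e^{-\ell}$ is a convex function of $v_i$, and it lies above its tangent plane:

$$
e^{-\ell(V')}\ge e^{-\ell(V)}-e^{-\ell(V)}\,\nabla_i\ell(V)^\top(v_i'-v_i).
$$

Multiply by $e^{\ell(V)}$. ∎

**Proof of Lemma 2.** By (3), $\nabla_i\ell(V)=-2A^{-1}x_i/(1+x_i^\top A^{-1}x_i)$. Multiplying this vector by $B^{-1}=A+x_ix_i^\top$ gives $-2x_i$, which proves the formula. We have $\|B\|_2\le1$ because $B^{-1}\succeq I$. The singular values of $BX$ are $\sigma/(1+\sigma^2)\le\frac12$, where $\sigma$ runs over those of $X$. Finally, $\|Bx_i\|_2$ is at most both $\|BX\|_2\le\frac12$ and $\|x_i\|_2\le R$. ∎

**Proof of Proposition 4.** Let the update take $V$ to $V'$. Since $d_i=-P_ig_i$, we have $-g_i^\top d_i=\|d_i\|_2^2$. Proposition 1 and the second bound in (1) give

$$
e^{\ell(V)-\ell(V')}\ \ge\ 1+\eta_i\|d_i\|_2^2-\|g_i\|_2\,\frac{\eta_i^2\|d_i\|_2^2}{2r_i}\ \ge\ 1+\frac{\eta_i}{2}\|d_i\|_2^2 .
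$$

Take logarithms. ∎

**Proof of Proposition 5.** Fix $i$. Let $V'$ be the point at which $d_i$ is computed, let $X'$ and $B'$ be its associated matrices, and put $\Delta\triangleq X'-X$. Each column has moved at most once, so the first bound in (1) gives $\|\Delta\|_F\le\eta_{\max}\|D\|_F$. Moreover,

$$
B-B'=B\,(X'X'^\top-XX^\top)\,B'=(BX)\,\Delta^\top B'+B\,\Delta\,(B'X')^\top .
$$

By Lemma 2, each term on the right has spectral norm at most $\frac12\|\Delta\|_F$. Hence $\|B-B'\|_2\le\eta_{\max}\|D\|_F$.

Column $i$ has not yet moved, so $x_i$ and $P_i$ are the same at $V$ and at $V'$. Therefore

$$
\|\operatorname{grad}_i\ell(V)+d_i\|_2=\|2P_i(B'-B)x_i\|_2\le2\eta_{\max}\|D\|_F\,\|x_i\|_2 .
$$

Square, sum over $i$, and use $\|X\|_F\le R$. ∎

**Proof of Theorem 3.** Since $r_i\le R$, we have $L_i\ge4+4R^2\ge\max\{4,8R\}$. Also $L_i\ge2R/r_i$. Together with Lemma 2, these bounds give

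$$
\eta_i\|g_i\|_2\le\frac{2R}{L_i}\le r_i,\qquad \tfrac12\eta_i\|d_i\|_2^2\le\tfrac18,\qquad 2R\,\eta_{\max}\le\tfrac14 .
$$

Consider the sweep from $V^{(s)}$, with directions $D$. Proposition 5 yields $\|\operatorname{grad}\ell(V^{(s)})\|_F\le\frac54\|D\|_F$. Sum Proposition 4 over the sweep, using $\log(1+u)\ge u/(1+u)\ge\frac89u$ for $0\le u\le\frac18$:

$$
\ell(V^{(s)})-\ell(V^{(s+1)})\ \ge\ \frac{4}{9L}\|D\|_F^2\ \ge\ \frac{64}{225L}\|\operatorname{grad}\ell(V^{(s)})\|_F^2\ \ge\ \frac1{4L}\|\operatorname{grad}\ell(V^{(s)})\|_F^2 .
$$

Summing over $s$ and using $\ell\ge\ell^\star$ on $\mathcal M$ proves (2).

The terms of a convergent series tend to zero, and the smallest of any $k$ terms in (2) is at most $1/k$ times the sum. Since $C\le1/(4L)$, the first item follows. The second follows because $\operatorname{grad}\ell$ is continuous on $\mathcal M$. ∎
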